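\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,enumitem}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\numberwithin{equation}{section}
\allowdisplaybreaks
\newcommand{\X}{\mathcal X}
\newcommand{\M}{\mathcal M}
\newcommand{\ML}{\mathcal L}
\newcommand{\one}{\mathbf 1}

\begin{document}

\begin{center}
{\large\bf WHAT THE RELEVANCE VECTOR MACHINE GIBBS SAMPLER COMPUTES WHEN THE POSTERIOR IS IMPROPER}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
The usual improper priors for the relevance vector machine (RVM), and for linear mixed models, give an improper posterior but a well defined Gibbs sampler whose output often looks reasonable. We develop a limit theory for this output. For Gaussian linear models with any number of variance components, an explicit rank criterion decides whether the sampler is positive recurrent, null recurrent or transient. For the RVM with log-uniform priors on the penalties, the error variance or both, Monte Carlo predictions converge almost surely to the predictions of a degenerate model in which some variances are zero. After $M$ iterations the error has the usual order $M^{-1/2}$, but its limit is a normal variable plus a sum of independent half-normal variables, with weights given by integrals of Bayes factors. Batch means estimate only the normal part, so the usual intervals undercover. The Gelman--Rubin diagnostic can miss the problem when applied to predictions, whereas on the log variances it has a universal limit greater than one. With a single penalty and log-uniform priors, the predictions do not converge and obey a generalized arcsine law.
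\end{abstract}

\section{Introduction}

Suppose that a response is to be predicted from covariates, using training data $(y_i,x_i)$, $i=1,\dots,n$. The relevance vector machine (RVM) of Tipping (2001) writes the regression function as an intercept plus a combination of $n$ kernel functions. Each coefficient has a normal prior with its own unknown precision, called a penalty. In a fully Bayesian analysis, a prediction is an average of draws from a two block Gibbs sampler, and its accuracy is described by a Monte Carlo standard error (MCSE).

Dixit and Roy (2021a) showed that Tipping's log-uniform priors give an improper posterior, as does the prior of Figueiredo (2002). Dixit and Roy (2021b) pointed out that no limit theorem was available to justify an MCSE for the RVM. They introduced the single penalty RVM (SPRVM), proved that its sampler is geometrically ergodic, and compared it with an RVM having proper gamma priors on the penalties and a log-uniform prior on the error variance. That RVM passed their convergence checks. Its posterior, however, is also improper whenever the kernel matrix has full row rank, as we explain in Section 2. Neither of these two RVM samplers can therefore be geometrically ergodic. It is natural to ask what they estimate, how large their error is, and why the checks did not react.

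The same questions arise in linear mixed models. Hobert and Casella (1996, 1998) showed that a Gibbs chain with an improper posterior is not positive recurrent, and that its output may nevertheless look normal. Athreya and Roy (2014) proved that averages of functions integrable under an improper target tend to zero. Limit laws for integrable functions of null recurrent chains go back to Darling and Kac (1957); see also Chen (1999). These results do not describe predictions, which are not integrable under the improper posterior, and the chain need not even be recurrent. Gelfand and Sahu (1999) treat a different situation, in which the impropriety is due to unidentified parameters. Convergence analyses of Gibbs samplers for variance component models, from Rom\'an and Hobert (2012) and Abrahamsen and Hobert (2017) to Awadelkarim et al.\ (2026) and de la Cruz and Humeniy (2026), give conditions under which the posterior is necessarily proper.

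We answer these questions in a class of models that contains the RVM, the fully Bayesian SPRVM and the linear mixed model. We first classify the sampler for all hyperparameters. For example, in a mixed model with log-uniform priors it is null recurrent with one or two random factors and transient with three or more. We then identify the limit of the Monte Carlo averages and the law of their error, in both recurrent and transient cases. Finally, we determine the behavior of the batch means MCSE and of the potential scale reduction factor (PSRF) of Gelman and Rubin (1992). To our knowledge these results are new even for the one-way random effects model.

Several tools come from elsewhere. The classification uses the Dirichlet form criterion for recurrence (Lyons, 1983; Eaton, 1992) and the sector decomposition of Hepp (1966). Extending a chain to absorbing boundary faces is standard in population dynamics (Bena\"im and Schreiber, 2019). Our drift function with a small fractional power follows Rom\'an and Hobert (2012), and the submartingale arguments are in the style of Menshikov, Popov and Wade (2016).

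Section 2 describes the model and the sampler. Section 3 states the theorems, and Section 4 applies them to particular priors. Section 5 concludes. All proofs are in the two appendices.

\section{Relevance Vector Machine}

Let $K_\theta$ be the $n\times(n+1)$ matrix with rows $(1,k_\theta(x_i,x_1),\dots,k_\theta(x_i,x_n))$, where the kernel $k_\theta$ is fixed. The RVM is
\begin{equation}\label{rvm}
y=K_\theta\gamma+\varepsilon,\qquad \varepsilon\sim N_n(0,\xi^{-1}I),\qquad \gamma_i\sim N(0,\lambda_i^{-1}),\quad i=0,\dots,n,
\end{equation}
with independent priors $\lambda_i^{a-1}e^{-b\lambda_i}$ and $\xi^{c-1}e^{-d\xi}$. In the SPRVM all the $\lambda_i$ equal one parameter $\lambda$. Tipping's choice is $(a,b,c,d)=(0,0,0,0)$. The RVM in the data analysis of Dixit and Roy (2021b) has $(a,b,c,d)=(0.001,0.01,0,0)$.

Suppose that $K_\theta$ has rank $n$, as it does for the Gaussian kernel with distinct covariates. As $\xi\to\infty$, the density of $y$ given $(\lambda,\xi)$ has a positive limit. Its integral against $d\xi/\xi$ is thus infinite, so $c=d=0$ gives an improper posterior whatever the prior on $\lambda$. The sufficient condition of Dixit and Roy (2021a) does not apply here, since for $d=0$ it requires $y$ to lie outside the column space of $K_\theta$.

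It is convenient to treat the error vector as one more block of coefficients. We study the model
\begin{subequations}\label{model}
\begin{align}
y&=K_1\beta_1+\dots+K_m\beta_m,\\
\beta_j\mid\lambda&\sim N_{q_j}(0,\lambda_j^{-1}I)\quad\text{independently},\\
\pi(\lambda_j)&=\lambda_j^{a_j-1}e^{-b_j\lambda_j},\qquad b_j\ge0,\quad \alpha_j:=a_j+q_j/2>0.
\end{align}
\end{subequations}
Each $K_j$ is a nonzero $n\times q_j$ matrix. The matrix $K=[K_1,\dots,K_m]$ has rank $n$ and $q>n$ columns. The RVM has $n+1$ blocks of size one and an error block with matrix $I$. The SPRVM has two blocks. A mixed model with a flat prior on full rank fixed effects takes this form after projection onto the orthogonal complement of the fixed effects design. The fixed effects are then affine functions of $\beta$.

For $T\subseteq\{1,\dots,m\}$, let $K_T$ consist of the blocks in $T$, and let $r(T)$ be its rank. Throughout we assume
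\begin{enumerate}[label=(G)]
\item $y$ is outside the column space of $K_T$ whenever $r(T)<n$.
\end{enumerate}
This excludes only a finite union of proper subspaces.

Write $v_j=1/\lambda_j$, $\Gamma=\mathrm{diag}(v_1I_{q_1},\dots,v_mI_{q_m})$ and $\Sigma=K\Gamma K^T$. The sampler moves on $\X=\{\beta:K\beta=y\}$. Given $\beta$, it draws independent $G_j\sim\chi^2_{2\alpha_j}$ and $Z=(Z_1,\dots,Z_m)\sim N_q(0,I)$, and sets
\begin{subequations}\label{gibbs}
\begin{align}
v_j&=\rho_j/G_j,\qquad \rho_j=2b_j+\|\beta_j\|^2,\\
\beta'&=\Gamma^{1/2}Z+\Gamma K^T\Sigma^{-1}(y-K\Gamma^{1/2}Z).
\end{align}
\end{subequations}
These are the usual gamma and normal full conditional draws. We denote this kernel by $P$ and the chain by $\{\beta^{(t)}\}$. The starting point is fixed and has all $\rho_j>0$. The Monte Carlo average of a function $g$ is
\[
\bar g_M=\frac1M\sum_{t=0}^{M-1}g(\beta^{(t)}).
\]
We write $\pi$ for the unnormalized posterior measure. Its total mass is the marginal likelihood, which may be infinite. In either case the $\beta$ chain and the $\lambda$ chain are reversible with respect to the marginals of $\pi$.

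\section{Gibbs Sampler with an Improper Posterior}

The blocks whose variance is free to approach zero form the set
\[
J=\{j:\ b_j=0\text{ and }r(\{j\}^c)=n\}.
\]
Call $S\subseteq J$ \emph{removable} if $r(S^c)=n$. Put $e(T)=\sum_{j\in T}a_j+r(T)/2$.

We define an index $\kappa$ as follows. If $a_j>0$ for some $j\in J$, or $e(T)<0$ for some $T$, then $\kappa=\infty$. Otherwise $\kappa$ is the maximum of $|S|+l$ over removable sets $S$ on which every $a_j$ is zero, and chains
\[
\emptyset\ne T_1\subsetneq\dots\subsetneq T_l\subseteq S^c,\qquad e(T_1)=\dots=e(T_l)=0,
\]
where $l=0$ is allowed.

\begin{theorem}\label{class}
For the model \eqref{model}, the sampler \eqref{gibbs} is
\begin{enumerate}[label=(\roman*)]
\item positive Harris recurrent if $\kappa=0$, which is exactly when the posterior is proper;
\item null Harris recurrent if $\kappa$ is 1 or 2;
\item transient if $3\le\kappa\le\infty$.
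\end{enumerate}
\end{theorem}

\begin{remark}
A finite $\kappa$ is the dimension of the largest cone on which the posterior density of $\log v$ stays bounded away from zero. Theorem \ref{class} is thus an analogue of P\'olya's theorem on random walks.
\end{remark}

For removable $S$, let $\M_S$ be the reduced model in which $v_j=0$ and $\beta_j=0$ for $j\in S$. Let $\ML_S$ be its marginal likelihood. Suppose that every $a_j\ge0$. Then $e(T)\ge1/2$ for nonempty $T$, so $\ML_S<\infty$ exactly when $S$ is a maximal removable set. In that case let $\pi_S$ be the posterior distribution of $\beta$ in $\M_S$. It is a probability measure on $\X_S=\{\beta\in\X:\beta_j=0\text{ for }j\in S\}$.

\begin{theorem}\label{lln}
Suppose that every $a_j\ge0$. Almost surely, the empirical distributions of $\beta^{(0)},\dots,\beta^{(M-1)}$ are tight, and each of their limit points is a mixture of the distributions $\pi_S$ with $S$ maximal removable.
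\end{theorem}

We now turn to log-uniform priors, that is, to the condition
\begin{enumerate}[label=(A)]
\item $a_j\ge0$ for every $j$, and $a_j=0$ for $j\in J$.
\end{enumerate}
Let $k^*$ be the minimum of $2e(T)$ over the sets $T$ for which $K_T$ has linearly dependent columns. Under (A), $k^*\ge1$. Call $g$ \emph{regular} if it is bounded and Lipschitz, or if it is affine and $k^*>2$. Predictions are affine. With $\psi'$ denoting the trigamma function, put
\[
s_j^2=2\psi'(q_j/2).
\]

Let $S$ be maximal removable and let $j\in S$. Restore block $j$ to $\M_S$ with a known variance $v$. Let $B_j(v)$ be the Bayes factor of this model against $\M_S$, and let $g_j(v)$ be its posterior mean of $g$. Define
\begin{equation}\label{mu}
\mu_j(g)=\frac2{s_j}\int_0^\infty B_j(v)\,\{g_j(v)-\pi_S(g)\}\,\frac{dv}v .
\end{equation}

\begin{theorem}\label{clt}
Assume (A), $J\ne\emptyset$, and one of the following conditions.
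\begin{enumerate}[label=(B\arabic*)]
\item $J$ is removable. In this case put $S=J$.
\item For some $j_0\in J$, the set $S=J\setminus\{j_0\}$ is removable, and every $T$ with $r(T)=n$ and $j_0\notin T$ contains at least three elements of $J$.
\end{enumerate}
Let $g$ be regular. Then $\bar g_M\to\pi_S(g)$ almost surely, the integrals \eqref{mu} converge absolutely, and
\begin{equation}\label{limit}
\sqrt M\,\{\bar g_M-\pi_S(g)\}\ \xrightarrow{d}\ \sigma_gN_0+\sum_{j\in S}\mu_j(g)\,|N_j|.
\end{equation}
Here $N_0$ and the $N_j$ are independent standard normal variables, and $\sigma_g^2$ is the asymptotic variance of $g$ under the Gibbs sampler for $\M_S$.
\end{theorem}

\begin{remark}
Each $v_j$ with $j\in S$ is very close to zero during most iterations. It is of ordinary size during a random number of iterations of order $\sqrt M$, and these produce the term $\mu_j(g)|N_j|$. Since $\kappa=|S|$, the theorem includes transient chains.
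\end{remark}

Next we consider the usual output analysis. Let $\hat\sigma_M^2$ be the batch means estimator for $g$ (Jones et al., 2006), with batch length $l_M\to\infty$ and $l_M/M\to0$. For a fixed number, at least two, of independent runs, write the squared PSRF as $\hat R^2=(M-1)/M+\mathsf B/\mathsf W$. Here $\mathsf B$ is the sample variance of the run means and $\mathsf W$ is the average of the within-run variances.

\begin{theorem}\label{diag}
Under the assumptions of Theorem \ref{clt} the following hold.
\begin{enumerate}[label=(\roman*)]
\item $\hat\sigma_M^2\to\sigma_g^2$ in probability. If some $\mu_j(g)\ne0$ and $z>0$, the probability that $\bar g_M\pm z\hat\sigma_M/\sqrt M$ covers $\pi_S(g)$ has a limit strictly below $\Pr(|N_0|\le z)$. This limit is zero if $\sigma_g=0$.
\item If $g$ has positive variance under $\pi_S$, its PSRF tends to one in probability.
\item The processes $\{\log\lambda_j^{(\lfloor Mt\rfloor)}/(s_j\sqrt M):0\le t\le1\}$, $j\in S$, converge weakly to independent standard reflected Brownian motions. Hence the PSRF of $\log\lambda_j$ has a limit law on $(1,\infty)$ that depends only on the number of runs.
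\end{enumerate}
\end{theorem}

\begin{remark}
If the posterior is proper, then $\log\lambda_j$ has exponential tails, by the proof of Lemma \ref{dens}. Its PSRF then tends to one. Part (iii) therefore shows that the impropriety can be detected from long runs, provided that the variances are monitored on the logarithmic scale.
\end{remark}

When two reduced models compete, the averages need not converge. The next theorem covers the only case of (A) with $1\le|J|\le2$ that Theorem \ref{clt} leaves out.

\begin{theorem}\label{arc}
Assume (A), and suppose that $J=\{1,2\}$ is not removable. For regular $g$,
\[
\bar g_M\xrightarrow{d}\Theta\,\pi_{\{1\}}(g)+(1-\Theta)\,\pi_{\{2\}}(g),\qquad
\Theta=\frac{(\ML_{\{1\}}s_1N_1)^2}{(\ML_{\{1\}}s_1N_1)^2+(\ML_{\{2\}}s_2N_2)^2}.
\]
\end{theorem}

\noindent The five theorems are proved in Appendix B.

\section{Examples}

In the first three examples we assume (G), $n\ge3$, and that any $n$ columns of $K_\theta$ are linearly independent. Then $k^*\ge n$, so predictions are regular.

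\medskip
\noindent\textbf{RVM with proper priors on the penalties:} Let $a,b>0$ and $c=d=0$, as in Dixit and Roy (2021b). Only the error block belongs to $J$, so the sampler is null recurrent and (B1) holds. The limit $\pi_S$ is supported on the line $\{K_\theta\gamma=y\}$, where its density is proportional to $\prod_i(2b+\gamma_i^2)^{-a-1/2}$. The Monte Carlo predictor thus converges to a function that interpolates the training data. When $\sigma_g>0$, its error has a skew-normal limit.

The half-normal term does not vanish in general. Indeed $E(y^T\varepsilon\mid\lambda,\xi,y)=\xi^{-1}y^T\Sigma^{-1}y>0$, so \eqref{mu} is nonzero for at least one fitted value. For the Gaussian kernel, the weight \eqref{mu} of the prediction at $x_{new}$ is analytic in $x_{new}$. It is therefore nonzero at almost every $x_{new}$, and the MCSE interval undercovers at all these points.

\medskip
\noindent\textbf{RVM with Tipping's prior:} Let $a=b=c=d=0$. Now $\kappa=n+1$ and the sampler is transient. Condition (B2) holds with $j_0$ the error block. Every coefficient is removed, so every Monte Carlo prediction tends to zero almost surely.

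Let $\mathsf k_i$ be the column of $K_\theta$ that multiplies $\gamma_i$. The marginal likelihood of the reduced model is proportional to $\|y\|^{-n}$. Also $2\psi'(1/2)=\pi^2$, and the integral of the $N(0,v)$ density at $z$ against $dv/v$ is $1/|z|$. Hence, jointly in $i$,
\[
\sqrt M\,\bar\gamma_{i,M}\xrightarrow{d}\mu_i|N_i|,\qquad
\mu_i=\frac2\pi\int_0^\infty\left\{\frac{\|y\|^n}{\|y-z\mathsf k_i\|^n}-\frac{\|y\|^n}{\|y+z\mathsf k_i\|^n}\right\}dz.
\]
The sign of $\mu_i$ is that of $\mathsf k_i^Ty$. When it is nonzero, the ratio of $|\bar\gamma_{i,M}|$ to its reported MCSE tends to infinity in probability, although the estimate consists entirely of Monte Carlo error.

\medskip
\noindent\textbf{Fully Bayesian SPRVM:} Take the prior $1/(\lambda\xi)$, and label the error block 1 and the coefficient block 2. Theorem \ref{arc} gives
\[
\bar\gamma_M\xrightarrow{d}\Theta\,K_\theta^T(K_\theta K_\theta^T)^{-1}y,\qquad
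\frac{\ML_{\{1\}}}{\ML_{\{2\}}}=|K_\theta K_\theta^T|^{-1/2}\left\{\frac{y^Ty}{y^T(K_\theta K_\theta^T)^{-1}y}\right\}^{n/2}.
\]
However long the run, the prediction remains a random fraction of the minimum norm interpolant.

\medskip
\noindent\textbf{Linear mixed models:} Put log-uniform priors on the error variance and on the variances of $m-1$ random factors. Suppose that $y$ is outside the span of the fixed and random effects designs, which gives (G). Then (B1) holds and $\kappa=m-1$. The block sampler is null recurrent for one or two factors and transient for three or more. In both cases it estimates the posterior of the model with no random effects.

\section{Conclusion}

Under the priors considered here, a Gibbs sampler with an improper posterior computes posteriors of degenerate submodels. If one submodel prevails, the averages converge at the usual rate, but their error has a component that the batch means MCSE omits. If two submodels compete, the averages remain random. Monitoring the log variances exposes the first behavior even when the predictions appear to have converged.

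The results have two limitations. The limit laws require (A) and one of the stated configurations of $J$; in other cases we have only Theorem \ref{class} and, for nonnegative $a_j$, Theorem \ref{lln}. Also, the Bayes factors in \eqref{mu} can be very large, and the limiting behavior may then appear only in very long runs. We make no claim about how close any published finite run was to its limit.

\section{Appendix A: Some Useful Lemmas}

\noindent\textbf{Notation:} From now on $c$ and $C$ denote positive constants that may change from line to line. They do not depend on the current state or on $M$. We use the theorem of Stewart (1989) that, for a fixed matrix $K$ of full row rank,
\begin{equation}\label{stewart}
\sup_\Gamma\|\Gamma K^T(K\Gamma K^T)^{-1}\|<\infty
\end{equation}
over positive diagonal $\Gamma$. By continuity the bound extends to nonnegative diagonal $\Gamma$ with $K\Gamma K^T$ invertible. In particular, $E(\beta\mid v,y)$ is bounded.

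Put $w_j=\log v_j$ and $T_\tau=\{j:w_j>\tau\}$, and define
\[
D(w)=\|\Sigma^{-1}\|+\sum_jb_j/v_j,\qquad
\Phi(w)=\sum_{j\in J}a_jw_j^--\int_0^\infty e(T_\tau)\,d\tau .
\]
With $\varphi(\cdot\,;\Sigma)$ denoting the centered normal density, the density of $w$ under $\pi$ is
\[
\pi(w)=\varphi(y;\Sigma)\prod_je^{-a_jw_j-b_j/v_j}.
\]

\begin{lemma}\label{dens}
The following bounds hold, uniformly for $y$ in a neighborhood of the observed value.
\begin{enumerate}[label=(\roman*)]
\item $c\,e^{\Phi-CD}\le\pi(w)\le Ce^{\Phi-cD}$.
\item If $\kappa<\infty$, then $\int_{\|w\|_\infty\le R}(1+D)\pi(w)\,dw\le C(1+R)^\kappa$.
\item Under (A), for $0<k<k^*$,
\[
\pi(w)\,E(1+\|\beta\|^k\mid w,y)\le C\exp\Big\{-c\sum_jw_j^+-cD\Big\}.
\]
\end{enumerate}
\end{lemma}

\noindent\textbf{Proof:} (i) Let $\tau^*=\inf\{\tau:r(T_\tau)<n\}$. The blocks with $w_j\ge\tau^*$ have rank $n$, so $\Sigma\succeq ce^{\tau^*}I$. The blocks with $w_j>\tau^*$ have smaller rank. By (G) there is a unit vector $z$ orthogonal to their columns with $z^Ty\ge c$. Since $z^T\Sigma z\le Ce^{\tau^*}$, the Cauchy--Schwarz inequality gives $y^T\Sigma^{-1}y\ge ce^{-\tau^*}$. Thus $y^T\Sigma^{-1}y$, $\|\Sigma^{-1}\|$ and $e^{-\tau^*}$ are comparable.

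If $j\notin J$, then $b_j>0$ or $w_j\ge\tau^*$. Therefore
\begin{equation}\label{Psi}
\Psi(w):=(\tau^*)^-+\sum_{j\notin J}w_j^-\le C\log(2+D).
\end{equation}
By the Cauchy--Binet formula, $|\Sigma|$ is comparable to the largest product of the variances attached to $n$ independent columns of $K$. This product is found by choosing columns greedily in decreasing order of variance. Hence
\[
\log|\Sigma|=\int_0^\infty r(T_\tau)\,d\tau-\int_{-\infty}^0\{n-r(T_\tau)\}\,d\tau+O(1).
\]
The second integral lies in $[0,n(\tau^*)^-]$. Substituting in $\pi(w)$ and using \eqref{Psi} proves (i).

(ii) By (i) and \eqref{Psi}, $(1+D)\pi\le Ce^{\Phi-\Psi}$. Divide $\mathbb R^m$ into simplicial cones according to the ordering of $0,w_1,\dots,w_m$. Each cone is generated by vectors $\one_T$ and $-\one_S$, where the sets $T$ are nested, the sets $S$ are nested, and every $T$ is disjoint from every $S$. On each cone $\Phi-\Psi$ is linear. Its values at the two kinds of generators are
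\[
-e(T)\qquad\text{and}\qquad\sum_{j\in S\cap J}a_j-1\{r(S^c)<n\}-|S\setminus J|.
\]
All these values are nonpositive, and at most $\kappa$ of them are zero. Integrating in the coordinates of each cone proves (ii).

(iii) Let $\tau_0$ be the supremum of the $\tau$ for which $K_{T_\tau}$ has dependent columns. The vector $\beta-E(\beta\mid w,y)$ lies in the null space of $K$. Its blocks in $T_{\tau_0}$ are thus fixed linear functions of the other blocks, whose coordinates have variance at most $e^{\tau_0}$. With \eqref{stewart}, this gives $E(\|\beta\|^k\mid w,y)\le C(1+e^{k\tau_0/2})$. Now use (i), noting that $e(T_\tau)\ge k^*/2$ for $\tau<\tau_0$ and $e(T)\ge1/2$ for nonempty $T$. \hfill$\square$

\medskip
By (G), we can fix $\epsilon\in(0,1)$ such that
\begin{equation}\label{span}
r(\{j:\|\beta_j\|\ge\epsilon\})=n\quad\text{for every }\beta\in\X.
\end{equation}
After decreasing $\epsilon$, we also have $\rho_j\ge\epsilon^2$ for all $j\notin J$. It follows that in \eqref{gibbs}
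\begin{equation}\label{inv}
\|\Sigma^{-1}\|\le C\max_iG_i .
\end{equation}
So \eqref{gibbs} is defined and continuous in $\beta$ on all of $\X$, even where some $\rho_j=0$. This extends $P$ to a Feller kernel on $\X$. The sets
\[
\X_S^\circ=\big\{\beta\in\X:\{j\in J:\beta_j=0\}=S\big\},\qquad S\text{ removable},
\]
partition $\X$. Each is absorbing, and on $\X_S^\circ$ the kernel $P$ is the Gibbs sampler of $\M_S$.

Under (A), for $j\in J$, put
\[
u_j=\log^+(\|\beta_j\|^{-2}),\qquad \zeta_j=\log(G_j/\|Z_j\|^2).
\]
The $\zeta_j$ are independent and symmetric, with variances $s_j^2$ and exponential tails. A prime on a state variable denotes its value after one step. Statements about increments of $u_j$ refer to states with $\beta_j\ne0$.

\begin{lemma}\label{step}
\begin{enumerate}[label=(\roman*)]
\item If every $a_j\ge0$, there are $p\in(0,1/2)$ and $\varrho<1$ such that $V=1+\sum_j\|\beta_j\|^{2p}$ satisfies $PV\le\varrho V+C$.
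\item Under (A), for $j\in J$ and uniformly in $\beta$,
\[
\Pr(|u_j'-u_j|>t)\le Ce^{-ct},\qquad E(u_j'-u_j-\zeta_j)^2\le Ce^{-cu_j}.
\]
\end{enumerate}
\end{lemma}

\noindent\textbf{Proof:} (i) The matrix $H=\Gamma^{1/2}K^T\Sigma^{-1}K\Gamma^{1/2}$ is an orthogonal projection. Given $G$, the block $\beta_j'$ has bounded mean and covariance $v_j(I-H_{jj})$. Using polar coordinates and $(1-x)^p\le1-px$, we get
\[
E(\|\beta_j'\|^{2p}\mid G)\le C+v_j^p\,E\|Z_j\|^{2p}\,\{1-p\operatorname{tr}(H_{jj})/q_j\}.
\]
Since $a_j\ge0$, we have $E\log(\|Z_j\|^2/G_j)\le0$, and so $E(\|Z_j\|^2/G_j)^p\le1+Cp^2$ for small $p$. Since $K_j\ne0$, we have $\operatorname{tr}(H_{jj})\ge cv_j/\max_iv_i$. For the index with the largest $\rho_j$, this is at least $c\min_iG_i/G_j$. Thus
\[
PV\le C+(1+Cp^2)\sum_j\rho_j^p-cp\max_j\rho_j^p,
\]
with constants independent of small $p$. Taking $p$ small proves (i).

(ii) Write $\beta_i'=\sqrt{v_i}\,\eta_i$, where $\eta=(I-H)Z+\Gamma^{1/2}K^T\Sigma^{-1}y$. By \eqref{inv}, $E\|\eta\|^2\le C$. The inequality $u_j-u_j'\le\log^+(\|\eta_j\|^2/G_j)$ gives one tail bound.

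For the other, put $x=e^{-t/2}$ and assume $x<\epsilon$. The event $u_j'-u_j>t$ implies $\|\beta_j'\|\le x\min(1,\|\beta_j\|)$. Let $\Sigma_{-j}=\sum_{i\ne j}v_iK_iK_i^T$, and consider two cases.
\begin{itemize}
\item If $\Sigma_{-j}\succeq xI$, the conditional precision $v_j^{-1}I+K_j^T\Sigma_{-j}^{-1}K_j$ of $\beta_j'$ has norm at most $G_j/\|\beta_j\|^2+C/x$. The event then has conditional probability at most $C(x^2G_j+x)^{1/2}$.
\item Otherwise the blocks $i\ne j$ with $v_i\ge Cx$ have rank below $n$. Applying \eqref{span} to $\beta'$, the event forces $\|\beta_i'\|\ge\epsilon$ for some $i$ with $v_i<Cx$. Then $\|\eta\|^2\ge c/x$, which has probability at most $Cx$.
\end{itemize}
This proves the first assertion.

Finally, \eqref{gibbs} and \eqref{inv} give
\[
\|\eta_j-Z_j\|\le C\|\beta_j\|\,G_j^{-1/2}(1+\max_iG_i)(1+\|Z\|).
\]
For large $u_j$, outside an event of probability $Ce^{-cu_j}$, we therefore have $\|\eta_j-Z_j\|\le e^{-u_j/4}\|Z_j\|$ and $u_j'>0$. These imply $|u_j'-u_j-\zeta_j|\le Ce^{-u_j/4}$. The exceptional event, and bounded values of $u_j$, are handled by the tail bound and the Cauchy--Schwarz inequality. \hfill$\square$

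\begin{lemma}\label{mom}
Under (A), $\sup_tE\|\beta^{(t)}\|^k<\infty$ for every $k\in(0,k^*)$.
\end{lemma}

\noindent\textbf{Proof:} Choose a sublevel set $\mathcal C$ of $V$ that contains $\beta^{(0)}$ and outside which $PV\le\varrho_1V$, with $\varrho_1<1$. Let $\beta\in\mathcal C$ have all $\rho_j>0$. The $\pi$-density of $\beta$ is a constant times $\prod_j\rho_j^{-\alpha_j}$. By Cauchy--Binet, the normal density $\pi(\beta\mid w)$ is at most $C\prod_j(1+\lambda_j)^{q_j/2}$. With $G_j=\rho_j\lambda_j$,
\begin{equation}\label{dom}
\frac{\pi(w\mid\beta)}{\pi(w)}=\frac{\pi(\beta\mid w)}{\pi(\beta)}\le C\prod_j\rho_j^{a_j}(\rho_j+G_j)^{q_j/2}\le C(1+\max_jG_j)^{q/2}.
\end{equation}

Let $R$ be large, $L=\log^4R$ and $1\le l\le\log^2R$. Start the chain at $\beta$, and let $w$ be the log variances used to draw $\beta^{(l)}$. By Lemma \ref{step}(ii), outside an event of probability $Ce^{-c\log^2R}$, the first step has $\max_jG_j\le L$, and $|w_j^--u_j(\beta)|\le L$ for all $j\in J$.

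By \eqref{dom} and invariance of $\pi$, the law of $(w,\beta^{(l)})$ restricted to the first of these events is at most $CL^{q/2}\pi$. By Lemma \ref{dens}(iii) and \eqref{Psi}, the $\pi$-integral of $\|\beta\|^k$ over the second event is at most $CL^m$. Therefore
\[
\Pr\nolimits_\beta(\|\beta^{(l)}\|>R)\le CR^{-k}\log^CR .
\]
The drift condition shows that the chain avoids $\mathcal C$ during any given $\lfloor\log^2R\rfloor$ consecutive steps with probability at most $Ce^{-c\log^2R}$. A union bound over the preceding visits to $\mathcal C$ now gives $\sup_t\Pr(\|\beta^{(t)}\|>R)\le CR^{-k}\log^CR$. Since $k<k^*$ is arbitrary, the lemma follows. \hfill$\square$

\medskip
For $\delta>0$ and $\bar u>\log\epsilon^{-2}$, define
\[
f(u)=(u-\bar u)^+-\delta^{-1}\big\{1-e^{-\delta(u-\bar u)^+}\big\},\qquad d_j=E f(u_j')-f(u_j).
\]
The function $f$ is convex and 1-Lipschitz. For $u\ge0$ it satisfies $0\le f(u)\le u\le f(u)+C$. We set $d_j=0$ where $\beta_j=0$.

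\begin{lemma}\label{lyap}
Assume (A) and let $j\in J$. For every small enough $\delta$, and then every large enough $\bar u$, the following hold.
\begin{enumerate}[label=(\roman*)]
\item The function $d_j$ is continuous, and $0\le d_j\le Ce^{-\delta u_j}$. If $u_j\ge\bar u$, then $d_j\ge ce^{-\delta u_j}$. Moreover $E\sum_{t<M}d_j(\beta^{(t)})\le C\sqrt M$, uniformly in the starting point.
\item For $\ell\in\{1/4,1/2\}$, the function $W_j=e^{-\delta u_j}V^\ell$ satisfies $PW_j\le\varrho_2W_j+Ce^{-\delta u_j}$ with $\varrho_2<1$.
\item For some $R$, the set $\{u_j\le\bar u,\ V\le R\}$ is almost surely visited infinitely often.
\end{enumerate}
\end{lemma}

\noindent\textbf{Proof:} (i) By symmetry of $\zeta_j$,
\[
Ef(u+\zeta_j)-f(u)=\int f''(u+z)\,E(\zeta_j-|z|)^+\,dz .
\]
For $u\ge\bar u$ this is comparable to $e^{-\delta(u-\bar u)}$, with constants independent of $\bar u$. By Lemma \ref{step}(ii), replacing $u_j+\zeta_j$ by $u_j'$ causes an error of at most $Ce^{-cu_j}$. This is negligible when $\delta$ is small and $\bar u$ is large. For $u_j<\bar u$ we have $d_j=Ef(u_j')\in[0,C]$. Continuity follows from these bounds, \eqref{gibbs} and uniform integrability.

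Since $f(u_j)d_j$ is bounded, $Ef(u_j')^2\le f(u_j)^2+C$. Writing $f_0=f(u_j^{(0)})$, we obtain
\[
E\sum_{t<M}d_j(\beta^{(t)})=Ef(u_j^{(M)})-f_0\le(f_0^2+CM)^{1/2}-f_0\le C\sqrt M.
\]

(ii) The Cauchy--Schwarz and Jensen inequalities, with Lemma \ref{step}, give $PW_j\le(1+C\delta)e^{-\delta u_j}(\varrho V+C)^\ell$.

(iii) By the estimates in (i), the one step drift of $2u_j-f(u_j)$ is at most $-ce^{-\delta u_j}$ when $u_j\ge\bar u$, and it is bounded elsewhere. By (ii), we can choose $c_1$ small and then $R$ large so that $U=2u_j-f(u_j)+c_1W_j$ satisfies $PU\le U-cW_j$ outside the stated set. Apply the supermartingale convergence theorem. Almost surely on the event that the chain eventually avoids the set, $U$ stays bounded and $\sum_tW_j(\beta^{(t)})<\infty$. These two properties are incompatible, because $U\ge u_j$ and $W_j\ge e^{-\delta u_j}$. \hfill$\square$

\begin{lemma}\label{int}
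Assume (A) and $\kappa=1$. Let $\chi$ be smooth and nonincreasing, equal to 1 on $[0,1]$ and to 0 on $[2,\infty)$. Put $u_*=\max_{j\in J}u_j$ and $\chi_L=\chi(u_*/L)$, and let $L\to\infty$.
\begin{enumerate}[label=(\roman*)]
\item For $j\in J$, $\pi(d_j)=\ML_{\{j\}}s_j^2/2$.
\item If $|h|\le C(1+\|\beta\|^k)$ with $0<k<k^*$, then $\pi(\chi_L(Ph-h))\to0$.
\item If $J=S=\{j\}$ and $g$ is regular, then \eqref{mu} converges absolutely and
\[
\pi\big(\chi_L\{g-\pi_S(g)\}\big)\to\ML_Ss_j\mu_j(g)/2.
\]
\end{enumerate}
\end{lemma}

\noindent\textbf{Proof:} Since $\kappa=1$, at most one $u_j$ exceeds $\log\epsilon^{-2}$, and at most one $w_j^-$ exceeds $C\log(2+D)$. For $j\in J$, Markov's inequality gives $\Pr(u_j\le L\mid w,y)\le C(1+D)e^{L+w_j}$. H\"older's inequality and Lemma \ref{dens}(iii) then show that, for $k<k^*$ and $L\ge1$,
\begin{equation}\label{linear}
\pi\big((1+\|\beta\|^k)1\{u_*\le L\}\big)\le CL .
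\end{equation}
Taylor's formula and Lemma \ref{step}(ii) give
\begin{equation}\label{taylor}
P\chi_L-\chi_L=\frac{s_j^2}{2L^2}\,\chi''(u_j/L)+O(L^{-3})\quad\text{on }\{L/2\le u_j\le3L\}.
\end{equation}
Outside these sets the left side is $O(e^{-c(L+u_*)})$. By reversibility,
\begin{equation}\label{rev}
\pi(\chi_L(Ph-h))=\pi(h(P\chi_L-\chi_L)).
\end{equation}
For $h$ as in (ii), the right side is $O(1/L)$ by \eqref{linear} and \eqref{taylor}. This proves (ii).

Let $\Lambda(z)=\int_0^\infty\varphi(z;vI_{q_j})\,dv/v$. Under $\Lambda(z)\,dz$, the variable $\log\|z\|^2$ has Lebesgue measure as its law. The $\pi$-density of $\beta_j$ at $z$ is $\Lambda(z)$ times the marginal likelihood of $\M_{\{j\}}$ evaluated at $y-K_jz$. By Lemma \ref{dens}(ii) for $\M_{\{j\}}$, the latter has a bounded gradient near $z=0$. So the $\pi$-density of $u_j$ tends to $\ML_{\{j\}}$ at infinity.

Now take $h=f(u_j)$ in \eqref{rev}. The left side increases to $\pi(d_j)$. By \eqref{taylor}, the right side tends to
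\[
\tfrac12\ML_{\{j\}}s_j^2\int u\chi''(u)\,du=\tfrac12\ML_{\{j\}}s_j^2.
\]
This proves (i).

For (iii), put
\[
I(z)=\int\varphi(y-K_jz;\Sigma_{-j})\,\{E(g\mid\beta_j=z,v,y)-\pi_S(g)\}\prod_{i\ne j}\pi(\lambda_i)\,d\lambda_i .
\]
By \eqref{stewart}, the conditional expectation is bounded and Lipschitz near $z=0$, uniformly in $v$. Since $I(0)=0$, the same gradient bound gives $I(z)=O(\|z\|)$. Together with \eqref{linear}, this shows that $I\Lambda$ is integrable. The limit in (iii) is therefore $\int I\Lambda$. Since
\[
\int I(z)\varphi(z;vI)\,dz=\ML_SB_j(v)\{g_j(v)-\pi_S(g)\},
\]
Fubini's theorem completes the proof. \hfill$\square$

\section{Appendix B: Proof of Theorems}

\noindent\textbf{Proof of Theorem \ref{class}}

The two marginal chains have the same recurrence type, so we work with the $w$ chain. Its transition density is positive and lower semicontinuous, and compact sets are small. Its Dirichlet form is
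\[
\mathcal E(F)=\frac12\int\pi(w)\,E_w\{F(w')-F(w)\}^2\,dw=\iint\pi(\beta,w)\{F(w)-E(F\mid\beta)\}^2\,d\beta\,dw .
\]
Let $A$ be the unit cube centered at zero. We use the following criterion for reversible chains (Eaton, 1992, Appendix 2). Return to $A$ is certain from almost every point of $A$ if and only if
\begin{equation}\label{cap}
\inf\{\mathcal E(F):F\in L^2(\pi),\ F\ge1_A\}=0.
\end{equation}
Since the transition density is positive, the chain is Harris recurrent if \eqref{cap} holds and transient otherwise.

\smallskip
\emph{Recurrence for $\kappa\le2$.} Let $\Delta=\max_j(w_j'-w_j)^+$. We have
\[
e^{w_j'-w_j}=\frac{2b_j+\|\beta_j\|^2}{v_jG_j},\qquad E\Big(\frac{2b_j+\|\beta_j\|^2}{v_j}\,\Big|\,w,y\Big)\le C(1+D).
\]
Hence $E_w\Delta^6\le C(1+D)$. By reversibility, $\mathcal E(F)$ is at most twice its restriction to the event $\|w'-w\|_\infty=\Delta$.

Take $F_R(w)=2\{1-\log(1+\|w\|_\infty)/\log R\}^+$. Separating the cases $\Delta\le\|w\|_\infty/2$ and $\Delta>\|w\|_\infty/2$ gives
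\[
\mathcal E(F_R)\le\frac C{\log^2R}\int(1+D)\pi(w)\left\{\frac{1\{\|w\|_\infty\le2R\}}{(1+\|w\|_\infty)^2}+\frac1{(1+\|w\|_\infty)^4}\right\}dw.
\]
By Lemma \ref{dens}(ii) this is at most $C/\log R$, so \eqref{cap} holds.

\smallskip
\emph{Propriety.} If $\kappa=0$, then $\pi$ is finite by Lemma \ref{dens}(ii). If $1\le\kappa<\infty$, take $S$ and $T_1,\dots,T_l$ attaining $\kappa$. Let $\mathcal G$ be the set of nonnegative integer combinations of the vectors $-\one_{\{j\}}$, $j\in S$, and $\one_{T_i}$, $i\le l$. This is a copy of the lattice $\mathbb N^\kappa$ on which $\Phi=0$ and $D$ is bounded. If $\kappa=\infty$, one vector $-\one_{\{j\}}$ or $\one_T$ generates a copy $\mathcal G$ of $\mathbb N$ on which $\Phi$ grows linearly and $D$ is bounded.

In both cases Lemma \ref{dens}(i) shows that $\pi(w)\ge ce^{\Phi(z)}$ whenever $z\in\mathcal G$ and $\|w-z\|_\infty\le3$. Hence $\pi$ is infinite for $\kappa\ge1$. This proves (i) and (ii).

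\smallskip
\emph{Transience for $\kappa\ge3$.} The joint density $\pi(\beta,w)$ is proportional to $\prod_j\exp\{-\alpha_jw_j-\rho_je^{-w_j}/2\}$. If $\|w-\tilde w\|_\infty\le2$, both $\pi(\beta,w)$ and $\pi(\beta,\tilde w)$ are thus at least $c\,\pi(\beta,w-2\cdot\one)$. Inserting $E(F\mid\beta)$ between $F(w)$ and $F(\tilde w)$ gives
\[
\iint_{\|w-\tilde w\|_\infty\le2}\pi(w-2\cdot\one)\{F(w)-F(\tilde w)\}^2\,dw\,d\tilde w\le C\mathcal E(F).
\]
Let $F_z$ be the average of $F$ over the unit cube centered at $z\in\mathcal G$. Then
\[
\sum_{z\sim\tilde z}e^{\Phi(z)}(F_z-F_{\tilde z})^2\le C\mathcal E(F),
\]
where the sum is over lattice neighbors. The network on the left is transient. It is either $\mathbb N^\kappa$ with $\kappa\ge3$ and unit conductances, or $\mathbb N$ with exponentially growing conductances. For $F\in L^2(\pi)$ we have $F_z\to0$ at infinity, so the sum is at least $cF_0^2$. Thus \eqref{cap} fails. \hfill$\square$

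\bigskip
\noindent\textbf{Proof of Theorem \ref{lln}}

Lemma \ref{step}(i) gives $\sup_tEV(\beta^{(t)})<\infty$ and $PV^{1/2}\le\varrho^{1/2}V^{1/2}+C$. The strong law for martingales then shows that the averages of $V^{1/2}(\beta^{(t)})$ are almost surely bounded. This proves tightness.

The same strong law shows that the averages of $PF-F$ tend to zero for every $F$ in a countable determining class of bounded continuous functions. Since $P$ is Feller, every limit point is $P$-invariant. Its restriction to each absorbing set $\X_S^\circ$ is a finite invariant measure for the irreducible sampler of $\M_S$. Such a measure is zero if $\ML_S=\infty$, and is a multiple of $\pi_S$ otherwise. \hfill$\square$

\bigskip
\noindent\textbf{Proof of Theorem \ref{clt}}

Let $\tilde P$ be the kernel obtained by replacing $\rho_i$ with $\max(\rho_i,\epsilon^2)$ for $i\notin S$ in \eqref{gibbs}. Under (B1), $\tilde P=P$. Under (B2) the kernels differ only where $\|\beta_{j_0}\|<\epsilon$. By \eqref{span}, at least three blocks in $S$ have norm at least $\epsilon$ at such a state. The proofs of Lemmas \ref{step} and \ref{lyap} apply unchanged to $\tilde P$ and $j\in S$. Steps 1 to 3 concern the $\tilde P$ chain.

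\smallskip
\emph{Step 1: time spent away from $\X_S$.} For $j\in S$, the matrix $\Sigma_{-j}$ is always nonsingular. So $\beta_j'$ has full support whenever $\beta_j\ne0$. Thus $d_j$ has a positive minimum on the compact set $\{u_j\le\bar u,\ V\le R\}$. With Lemma \ref{lyap}(i), this gives
\[
e^{-\delta u_j}\le C_Rd_j+R^{-\ell}W_j .
\]
Sum the inequality of Lemma \ref{lyap}(ii) over time, insert this bound and take $R$ large. For every small $\delta$ and $\ell\in\{1/4,1/2\}$, we obtain
\begin{equation}\label{occ}
E_\beta\sum_{t<M}e^{-\delta u_j^{(t)}}V(\beta^{(t)})^\ell\le C\{\sqrt M+V(\beta)^\ell\}.
\end{equation}
The Borel--Cantelli lemma along powers of two then gives
\begin{equation}\label{zero}
\frac1M\sum_{t<M}e^{-\delta u_j^{(t)}}\to0\quad\text{almost surely}.
\end{equation}

\smallskip
\emph{Step 2: reflected random walks.} Write
\[
f(u_j^{(t)})=f(u_j^{(0)})+Q_j(t)+A_j(t),\qquad A_j(t)=\sum_{t'<t}d_j(\beta^{(t')}).
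\]
Here $Q_j$ is a martingale and $A_j$ is nondecreasing. Let $Y_j(t)$ be the sum of the first $t$ variables $\zeta_j$, and put $R_j(t)=Y_j(t)-\min_{t'\le t}Y_j(t')$. The random walks $Y_j$ are independent.

We have $f(u)=u-\bar u-\delta^{-1}+O(e^{-\delta u})$. By Lemma \ref{step}(ii), the increments of $Q_j-Y_j$ therefore have conditional variance at most $Ce^{-\delta u_j}$. Doob's inequality and \eqref{occ} give
\begin{equation}\label{couple}
E_\beta\max_{t\le M}|Q_j(t)-Y_j(t)|^2\le C\{\sqrt M+V(\beta)^{1/4}\}.
\end{equation}
Since $f\ge0$ and $A_j$ is nondecreasing,
\begin{equation}\label{lower}
u_j^{(t)}\ge Q_j(t)-\min_{t'\le t}Q_j(t'),\qquad A_j(t)\ge-\min_{t'\le t}Q_j(t')-f(u_j^{(0)}).
\end{equation}
For the reverse bound, let $M$ be large and $t\le M$. Let $t'$ be the last time up to $t$ at which $u_j\le\log^2M$. Lemma \ref{lyap}(i) gives $A_j(t)\le A_j(t')+C\le-Q_j(t')+\log^2M+C$. Therefore
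\begin{equation}\label{refl}
A_j(M)=-\min_{t\le M}Y_j(t)+o_P(\sqrt M),\qquad\max_{t\le M}|u_j^{(t)}-R_j(t)|=o_P(\sqrt M).
\end{equation}

\smallskip
\emph{Step 3: the occupation measure.} For $j\in S$, let $\pi^j$ be the unnormalized posterior of $\M_{S\setminus\{j\}}$, divided by $\ML_S$. Let $\phi$ be continuous with
\begin{equation}\label{env}
|\phi|\le CV^{1/4}\sum_{j\in S}e^{-\delta u_j}.
\end{equation}
We claim that
\begin{equation}\label{local}
\sum_{t<M}\phi(\beta^{(t)})=\sum_{j\in S}\frac{2\pi^j(\phi)}{s_j^2}\Big\{-\min_{t\le M}Y_j(t)\Big\}+o_P(\sqrt M).
\end{equation}

Let $\nu_M$ be the measure on $\X\setminus\X_S$ that puts mass $M^{-1/2}$ at each of $\beta^{(0)},\dots,\beta^{(M-1)}$. Apply \eqref{occ} with $\delta/2$ and $\ell=1/2$. It shows that the random measures $\nu_M$ are tight in the vague topology. It also shows that, along any subsequence converging in law to some $\nu$, the integrals of continuous functions satisfying \eqref{env} converge as well.

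Let $F$ be continuous with compact support in $\X\setminus\X_S$. Then $\tilde PF$ and $\tilde PF^2$ satisfy \eqref{env}, by Lemma \ref{step}(ii). Up to a bounded term, $\sum_{t<M}(\tilde PF-F)(\beta^{(t)})$ is a martingale, and its variance is $O(\sqrt M)$ by \eqref{occ}. Thus $\nu(\tilde PF)=\nu(F)$. It follows that $\nu$ is almost surely invariant.

Next, $\nu$ gives no mass to states at which two blocks $i,j\in S$ are nonzero. To see this, fix $L$ and $x>0$. Planar reflected Brownian motion does not return to the origin. So by \eqref{refl} and Donsker's theorem, the probability that $\max(u_i^{(t)},u_j^{(t)})\le L$ for some $t\in[xM,M]$ tends to zero. By \eqref{occ}, the expected number of such times before $xM$ is at most $C_L(\sqrt{xM}+1)$. Now let $x\to0$.

Hence $\nu$ is carried by the absorbing sets $\X^\circ_{S\setminus\{j\}}$, $j\in S$. On each of them $\tilde P$ is the sampler of $\M_{S\setminus\{j\}}$. In that model the set $J$ is $\{j\}$ and $\kappa=1$, so the sampler is recurrent by Theorem \ref{class}. A recurrent chain has a unique $\sigma$-finite invariant measure up to scale (Meyn and Tweedie, 1993, Chapter 10). Thus $\nu=\sum_jL_j\pi^j$ for some random $L_j\ge0$.

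Lemma \ref{int}(i) gives $\nu(d_j)=L_js_j^2/2$. Every subsequential limit of
\[
\nu_M(\phi)-\sum_{j\in S}2s_j^{-2}\pi^j(\phi)\,\nu_M(d_j)
\]
is therefore zero. Since $\nu_M(d_j)=A_j(M)/\sqrt M$, the claim \eqref{local} follows from \eqref{refl}.

\smallskip
\emph{Step 4: return to the original sampler.} Only (B2) needs an argument. Call a state \emph{crowded} if at least three blocks in $S$ have norm at least $\epsilon$. We first show that, for the $\tilde P$ chain and uniformly over bounded sets of starting points,
\begin{equation}\label{crowd}
\Pr(\beta^{(t)}\text{ is crowded for some }t\in[M,2M])\le CM^{-1/6}\log^3M .
\end{equation}
By \eqref{couple} and \eqref{lower}, outside an event of probability $CM^{-1/6}$, a crowded time forces three of the $R_j(t)$ to be at most $CM^{1/3}$. Take a grid of times with spacing $\lceil M^{2/3}\rceil$. The $\zeta_j$ have exponential tails. So outside an event of probability $Ce^{-c\log^2M}$, the same three walks are at most $M^{1/3}\log M$ at the next grid time.

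The variable $R_j(t)$ has the law of $\max_{t'\le t}Y_j(t')$. Hence $\Pr(R_j(t)\le x)\le Cx/\sqrt t$ for $x\ge1$, a standard bound for centered walks with finite variance (Kozlov, 1976). Independence of the walks and a union bound over the $O(M^{1/3})$ grid times prove \eqref{crowd}.

Summing \eqref{crowd} over powers of two, the probability of a crowded state after some fixed time is at most $1/4$. By Lemma \ref{step}(ii), the probability of one before that time is at most $1/4$ if all $u_j^{(0)}$, $j\in S$, are large enough. So a point of $\X_S$ has an open neighborhood $O$ from which the $\tilde P$ chain is never crowded with probability at least $1/2$. The same holds for the $P$ chain, since the two chains agree until the first crowded time.

By Lemma \ref{lyap}(iii), the $P$ chain visits the compact set $\{u_{j_0}\le\bar u,\ V\le R\}$ infinitely often. For $\beta$ in this set, the support of $P(\beta,\cdot)$ contains $\X_S$. By the Feller property, $P(\beta,O)$ is bounded below on the set. L\'evy's zero--one law now shows that the $P$ chain is almost surely crowded only finitely often.

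Consequently, with probability tending to one as $t_0\to\infty$, the sampler agrees from time $t_0$ onward with the $\tilde P$ chain started at $\beta^{(t_0)}$ and driven by the same variables. Statements \eqref{zero}, \eqref{refl} and \eqref{local} are not affected by finitely many initial steps. They therefore hold for the original sampler.

By \eqref{zero} and Theorem \ref{lln}, its empirical distribution converges almost surely to $\pi_S$. This gives $\bar g_M\to\pi_S(g)$ for bounded Lipschitz $g$. For affine $g$ we use $Pg=E\,g(E(\beta'\mid G))$, which is bounded and continuous by \eqref{stewart}. Lemma \ref{mom} and the strong law for martingales then give the same conclusion.

\smallskip
\emph{Step 5: a Poisson equation.} Let $P_0$ be the kernel that acts like $\tilde P$ but sets $v_j=0$ for $j\in S$. It maps $\X$ into $\X_S$, where it is the sampler of $\M_S$. On $\X_S$ compact sets are small and $V^{1/4}$ satisfies a geometric drift condition. So this chain is $V^{1/4}$-uniformly ergodic (Meyn and Tweedie, 1993, Chapter 16). Since $P_0g$ is bounded and $P_0V\le CV$, the series
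\[
h_0=\sum_{t\ge1}\{P_0^tg-\pi_S(g)\}
\]
converges on $\X$, and $|h_0|\le CV^{1/4}$. The function $h=g+h_0$ satisfies $h-P_0h=g-\pi_S(g)$.

We need some regularity of $h_0=P_0h-\pi_S(g)$. It is the expectation of a function of $(v_i)_{i\notin S}$ that is bounded by $C(1+\max_iv_i)^{p/4}$. The state enters only through the location parameters $\log\max(\rho_i,\epsilon^2)$ of the variables $\log v_i$, and these are Lipschitz in $\beta$. Differentiating the gamma densities gives
\begin{equation}\label{lip}
|h_0(\beta)-h_0(\tilde\beta)|\le C\{V(\beta)^{1/4}+V(\tilde\beta)^{1/4}\}\min(1,\|\beta-\tilde\beta\|).
\end{equation}

Let $\beta'$ and $\beta''$ be the moves of $\tilde P$ and $P_0$ made with the same $(G,Z)$. The blocks of $\beta'$ outside $S$ are those that $P_0$ would produce from the data $y-K_S\beta_S'$. Hence $\beta'-\beta''$ is a linear function of $\beta_S'$, whose matrix does not depend on $Z$ and is bounded by \eqref{stewart}. For $j\in S$ and small $\delta$, Lemma \ref{step}(ii) and \eqref{inv} give
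\[
E\min(1,\|\beta_j'\|^2)\le Ce^{-2\delta u_j},\qquad
E\|E(\beta_j'\mid G)\|\le CE\min(1,v_j\max_iG_i)\le Ce^{-\delta u_j}.
\]
With \eqref{lip} and the Cauchy--Schwarz inequality, the first bound controls $h_0$ and a bounded Lipschitz $g$. The second controls an affine $g$. So the continuous function $\phi=\tilde Ph-P_0h$ satisfies \eqref{env}.

On the support of $\pi^j$ we have $\phi=g-\pi_S(g)+Ph-h$. Parts (ii) and (iii) of Lemma \ref{int} show that \eqref{mu} converges absolutely and that
\begin{equation}\label{const}
\pi^j(\phi)=s_j\mu_j(g)/2.
\end{equation}

\smallskip
\emph{Step 6: the limit law.} Put $\Delta_t=h(\beta^{(t+1)})-Ph(\beta^{(t)})$. For all but finitely many $t$,
\begin{equation}\label{decomp}
g(\beta^{(t)})-\pi_S(g)=\Delta_t+\phi(\beta^{(t)})+h(\beta^{(t)})-h(\beta^{(t+1)}).
\end{equation}
By Lemmas \ref{step}(i) and \ref{mom}, the variables $h(\beta^{(t)})$ and $\Delta_t$ have a bounded moment of order greater than two.

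The martingale difference $\Delta_t$ is a continuous function of $\beta^{(t)}$ and the current $(G,Z)$. By Step 4 and the strong law for martingales, the empirical distribution of these triples converges to the product of $\pi_S$ and the law of $(G,Z)$. On $\X_S$ the next state does not depend on $(G_j,Z_j)$ for $j\in S$. Uniform integrability thus gives, in probability,
\begin{equation}\label{qv}
\frac1M\sum_{t<M}\Delta_t^2\to\pi_S\{P_0h^2-(P_0h)^2\}=\sigma_g^2,\qquad\frac1M\sum_{t<M}\Delta_t\zeta_j^{(t)}\to0 .
\end{equation}
By the martingale functional central limit theorem (Ethier and Kurtz, 1986, Theorem 7.1.4), the rescaled partial sums of $\Delta_t$ and the rescaled walks $Y_j$ converge jointly to independent Brownian motions. Their variance parameters are $\sigma_g^2$ and $s_j^2$. The negative of the minimum of a standard Brownian motion on $[0,1]$ is half-normal. Summing \eqref{decomp} and using \eqref{local} and \eqref{const} proves \eqref{limit}. \hfill$\square$

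\bigskip
\noindent\textbf{Proof of Theorem \ref{diag}}

(i) By \eqref{limit}, centering at $\pi_S(g)$ instead of $\bar g_M$ changes $\hat\sigma_M^2$ by $O_P(l_M/M)$. It suffices to study $M^{-1}$ times the sum of the squared batch totals of each term in \eqref{decomp}.

The telescoping term contributes $O_P(1/l_M)$. For the term $\phi$, apply \eqref{occ} first within each batch and then over the whole run. For the $\tilde P$ chain this gives
\[
E\sum_{\text{batches}}\Big(\sum_{t\in\text{batch}}|\phi(\beta^{(t)})|\Big)^2
\le CE\sum_{t<M}|\phi(\beta^{(t)})|\big\{\sqrt{l_M}+V(\beta^{(t)})^{1/4}\big\}\le C\sqrt{l_MM}.
\]
So $\phi$ contributes $o_P(1)$, and by Step 4 this is also true for the original sampler.

For the martingale term, consider the variables $\{(\sum\Delta_t)^2-\sum\Delta_t^2\}/l_M$, with sums taken over successive batches. They are martingale differences, and by Burkholder's inequality they have a bounded moment of order greater than one. Their average tends to zero in probability. With \eqref{qv}, we obtain $\hat\sigma_M^2\to\sigma_g^2$.

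Suppose that some $\mu_j(g)\ne0$. Then $X=\sum_j\mu_j(g)|N_j|$ is almost surely nonzero, and the limiting coverage is $\Pr(|\sigma_gN_0+X|\le z\sigma_g)$. This is zero if $\sigma_g=0$. Otherwise it is below $\Pr(|N_0|\le z)$, because a nonzero shift strictly lowers the normal probability of a symmetric interval.

(ii) We have $\mathsf B\to0$. By uniform integrability, $\mathsf W$ converges in probability to the variance of $g$ under $\pi_S$.

(iii) We have $|\log\lambda_j-u_j|\le|\log G_j|+C\log V$. The maximum of the right side over $M$ steps is $O_P(\log M)$. The functional limit follows from \eqref{refl} and Donsker's theorem.

Let $X_i$ be the limiting reflected Brownian motion of run $i$. By the continuous mapping theorem, $\hat R^2-1$ converges in law to the sample variance of the integrals $\int_0^1X_i$, divided by the average of $\int_0^1X_i^2-(\int_0^1X_i)^2$. This ratio is almost surely positive and finite. \hfill$\square$

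\bigskip
\noindent\textbf{Proof of Theorem \ref{arc}}

Here $\kappa=1$, so the chain is null Harris recurrent. By \eqref{span}, at most one of $f(u_1)$ and $f(u_2)$ is nonzero. Put $\omega_j=\ML_{\{j\}}s_j$ and
\[
X_t=\frac{f(u_1^{(t)})}{\omega_1s_1}-\frac{f(u_2^{(t)})}{\omega_2s_2}.
\]
With $A_j$ as in Step 2, the compensator of $X_t$ is $A_1(t)/(\omega_1s_1)-A_2(t)/(\omega_2s_2)$. The ratio ergodic theorem (Meyn and Tweedie, 1993, Theorem 17.3.2) and Lemma \ref{int}(i) give $A_1(t)/A_2(t)\to\omega_1s_1/(\omega_2s_2)$ almost surely. Also $EA_j(M)\le C\sqrt M$ by Lemma \ref{lyap}(i). So $X_t$ differs from a martingale by $o_P(\sqrt M)$, uniformly in $t\le M$.

By Lemma \ref{step}(ii), the increments of this martingale have uniformly exponential tails. Their conditional variance tends to $\omega_1^{-2}$ as $X_t\to\infty$ and to $\omega_2^{-2}$ as $X_t\to-\infty$. For fixed $L$, the set $\{|X|\le L\}$ has finite $\pi$-measure by \eqref{linear}. By null recurrence it is visited $o(M)$ times.

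Run the martingale on the clock of its predictable quadratic variation and rescale. By the martingale functional central limit theorem it converges to a standard Brownian motion $W$. Since $W$ spends zero time at the origin, the rescaled numbers of iterations with $X_t>0$ and with $X_t<0$, up to clock time $s$, converge jointly to
\[
C_+(s)=\omega_1^2\int_0^s1\{W_r>0\}\,dr,\qquad C_-(s)=\omega_2^2\int_0^s1\{W_r<0\}\,dr .
\]
The sum $C_++C_-$ is continuous and strictly increasing. Thus the fraction $\Theta_M$ of the first $M$ iterations with $X_t>0$ converges in law to $C_+(s)$, evaluated where $C_+(s)+C_-(s)=1$.

This limit is the time spent on the positive half-line during $[0,1]$ by an oscillating Brownian motion (Keilson and Wellner, 1978). Equivalently, it is that of a skew Brownian motion with parameter $\omega_1/(\omega_1+\omega_2)$. Its distribution is the generalized arcsine law of Lamperti (1958), which is the law of $\Theta$ (Barlow, Pitman and Yor, 1989).

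Finally, $\pi_{\{1\}}$ is carried by $\{\beta_1=0\}$ and $\pi_{\{2\}}$ by $\{\|\beta_1\|\ge\epsilon\}$. So $\{X>0\}=\{u_1>\bar u\}$ is a continuity set for every mixture of the two, and its mass is the weight of $\pi_{\{1\}}$. Theorem \ref{lln} now gives
\[
\bar g_M-\Theta_M\pi_{\{1\}}(g)-(1-\Theta_M)\pi_{\{2\}}(g)\to0
\]
almost surely for bounded continuous $g$. Affine $g$ are handled through $Pg$, as in Step 4. \hfill$\square$

\end{document}
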